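# Sharp thresholds for cyclic quantum causal models in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability rule and the $p$-separation theorem of Ferradini, Gitton and Vilasini rest on post-selected teleportation, which is impossible in infinite dimensions. We determine how far they extend under approximate teleportation, for separable Hilbert spaces and finitely many outcomes. With one split edge, the unnormalised outcome weights have finite limits along all approximating protocols if and only if the channel around the loop has finite max-information. If only Bell protocols on growing subspaces are used, the threshold is strictly weaker: every Kraus operator must be trace class. Every bosonic Gaussian channel with non-zero gain fails both tests. For a beam splitter fed back into itself, the choice of subspaces can produce any distribution of the leaked photon number modulo $r$. We also describe the set of limiting distributions of every model with one split edge. On general graphs, with an independent protocol on each edge, convergence is equivalent to a uniform bound under finite-dimensional interventions, and $p$-separation remains sound for consistent models obeying this bound. The bound holds for all mechanisms exactly when the infinite-dimensional edges contain no directed cycle. Finally, we construct a mechanism on two loops that obeys the bound but is not a post-selected branch of any circuit or process matrix.

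## 1 Introduction

A causal model on a cyclic graph does not come with an evident probability distribution. Ferradini, Gitton and Vilasini (FGV) supply one for finite-dimensional quantum systems [1], building on post-selected closed timelike curves [2]. They split enough edges to remove all cycles, replace each split edge by a post-selected teleportation protocol, and condition on success. The result depends neither on the protocols nor on which edges are split. Its conditional independences are governed by a sound and complete graphical criterion, $p$-separation.

Finite dimension enters at the first step. A $d$-dimensional system can be teleported in this way with probability at most $1/d^2$, so there is no exact protocol for an optical mode. FGV ask whether, and to what extent, their results carry over to infinite dimensions.

The natural approach is to use better and better protocols and take a limit. In an acyclic circuit this is harmless. In a loop, we divide by a success probability that tends to zero, and the behaviour of a protocol on very rare inputs can decide the result.

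**Contributions.** For one split edge, we find the exact condition under which the outcome weights converge, both for arbitrary protocols (Theorem 7) and for the Bell protocol of FGV on growing subspaces (Theorem 8). The first condition is also necessary for any finite additive rule that permits interventions on the loop, whether or not it is defined by a limit. We then treat normalised predictions (Theorems 10 and 11) and general graphs (Theorem 13 and Corollary 14). Theorem 15 shows that Bell nonlocality makes two loops behave differently from one.

### 1.1 Structure of the paper

Section 2 illustrates the obstruction through examples, and Section 3 introduces approximate protocols. Section 4 treats one split edge and Section 5 general graphs. Section 6 relates the results to earlier work. Proofs are in the appendices.

### 1.2 Notation

Hilbert spaces are separable. Each has a fixed orthonormal basis, $\Pi_n$ projects on its first $n$ vectors, and $Q_n=1-\Pi_n$. Maps are bounded linear maps on trace-class operators. We write $\mathrm{Ad}_K(\rho)=K\rho K^\dagger$ and $D_\sigma(\rho)=\mathrm{Tr}(\rho)\,\sigma$. The relation $M\le M'$ means that $M'-M$ is completely positive (CP).

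An *operation* is a trace non-increasing CP map, and a *channel* is a trace-preserving one. An operation is *finite* if, for some $n$, all its Kraus operators satisfy $K=\Pi_nK\Pi_n$.

## 2 Overview through examples

**A beam splitter in a loop.** Send an optical mode through a beam splitter whose other input is the vacuum. Feed the transmitted mode back to the input, and count the photons in the other output. If we cut the loop off at $n$ photons and apply the rule of [1], the count is zero with certainty, for every $n$.

Now use another increasing sequence of finite-dimensional subspaces with dense union. Every fixed input is still teleported with an error that tends to zero. Nevertheless, the subspaces can be chosen so that the count is odd with probability tending to one, or to any other prescribed value (Proposition 12). The mechanism is that of Riemann's rearrangement theorem.

**A failure of $p$-separation.** Consider the graph with edges
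$$X\to K\leftarrow Y,\qquad L\to L,\qquad L\to K\to D .$$
The observed vertices $X,Y$ are fair bits. The edges leaving the unobserved vertices $L,K$ have basis $\{|i\rangle\}_{i\ge1}$. The vertex $L$ measures $i$ and prepares $|i\rangle$ on both outputs. The vertex $K$ measures $i$ and sends $|i\rangle$ if $X=Y$, and $|i^2\rangle$ otherwise. The vertex $D$ discards its input.

The collider $K$ is not an ancestor of the loop, so $X$ and $Y$ are $p$-separated. If only the loop is split and cut off at $n$, they are indeed independent. If all three infinite-dimensional edges are split and cut off at $n$, the weight of $(x,y)$ is $n/4$ for $x=y$ and $\lfloor\sqrt n\rfloor/4$ otherwise. In the limit, the bits are perfectly correlated. Thus both $p$-separation and the freedom to choose the split edges can fail.

## 3 Approximate post-selected teleportation

Let $\mathcal H_{\rm in}=\mathcal H_{\rm out}=\mathcal H$. A *protocol* consists of a state $\varphi$ on $\mathcal H_B\otimes\mathcal H_{\rm out}$ and an effect $E$ on $\mathcal H_{\rm in}\otimes\mathcal H_B$. It induces the map
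$$T(\rho)=\mathrm{Tr}_{{\rm in},B}\big[E(\rho\otimes\varphi)\big].$$
FGV require $T=p\,\mathrm{id}$ with $p>0$. We drop this requirement. To close a loop around a CP map $M$, we apply $M$ to the system "out" and feed the result to "in" before measuring $E$.

**Definition 1 (Regular map).** A CP map $R$ is *regular* if $R\le D_\sigma$ for some positive trace-class $\sigma$. We write $\nu(R)$ for the infimum of $\mathrm{Tr}\,\sigma$, with $\nu(R)=\infty$ if there is no such $\sigma$.

For a channel, $\log\nu$ is its max-information. An operation with outputs in the range of a rank-$d$ projection $P$ is at most $dD_P$, and is therefore regular. The map $\mathrm{Ad}_K$ is regular exactly when $K$ is trace class.

**Lemma 2 (Protocols and loops).** A CP map $T$ is induced by a protocol if and only if $T\le D_\sigma$ for a state $\sigma$. In that case its Kraus operators $K_a$ are trace class. For any CP map $M=\sum_k\mathrm{Ad}_{A_k}$, the loop around $M$ has success weight
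$$\mathrm{Tr}\big[E\,(M\otimes\mathrm{id}_B)(\varphi)\big]=\sum_{a,k}|\mathrm{Tr}(K_aA_k)|^2=:\langle T,M\rangle. \tag{1}$$

The pairing $\langle\cdot,\cdot\rangle$ is thus defined whenever one argument is regular. It is symmetric and non-negative, extends bilinearly to real combinations, and satisfies $\langle D_\sigma,M\rangle=\mathrm{Tr}\,M(\sigma)$. For regular $R$ we put $\mathrm{cycle}(R)=\langle R,\mathrm{id}\rangle$. In finite dimensions this is the self-cycle composition of [1].

**Lemma 3 (Duality).** For every real linear combination $\Phi$ of CP maps,
$$\sup_{L\text{ finite operation}}\langle L,\Phi\rangle=\min\{\mathrm{Tr}\,\sigma:\ \sigma\ge0,\ \Phi\le D_\sigma\},$$
where the minimum of the empty set is $\infty$.

**Definition 4 (Approximating sequence).** An *approximating sequence* is a sequence of regular operations $N_n$ with $N_n(\rho)\to\rho$ in trace norm for every state $\rho$. It is *pure* if $N_n=\mathrm{Ad}_{K_n}$. It is a *Bell sequence* if, in addition, the $K_n$ are increasing finite-rank projections.

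By Lemma 2, $p_nN_n$ is induced by a protocol for some $p_n>0$. A Bell sequence is implemented by the Bell protocol of [1] on the range of $K_n$, with $p_n=(\operatorname{rank}K_n)^{-2}$.

Fix a faithful state $\rho_0$ that is diagonal in the chosen basis. The entanglement fidelity of an operation $N=\sum_a\mathrm{Ad}_{K_a}$ is
$$F(N)=\langle N,\mathrm{Ad}_{\rho_0}\rangle=\sum_a|\mathrm{Tr}(K_a\rho_0)|^2\le1 .$$
For a family $\mathbf K=(K_a)_a$, put $\|\mathbf K\|^2=\|\sum_aK_a^\dagger K_a\|$.

**Lemma 5 (Convergence).** Regular operations $N_n$ form an approximating sequence if and only if $F(N_n)\to1$. In that case:

1. $\langle N_n,R\rangle\to\mathrm{cycle}(R)$ for every regular $R$.
2. If $\mathbf K_n$ are Kraus families of $N_n$, there are unit vectors $c_n\in\ell^2$ such that, for every $r$, the family $\big((K_{n,a}-c_{n,a})\Pi_r\big)_a$ tends to zero in norm.

## 4 The probability rule for one split edge

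Suppose that splitting one edge makes the graph acyclic. Composing the mechanisms gives CP maps $(M_x)_{x\in\mathcal X}$ on that edge, where $\mathcal X$ is the finite set of joint outcomes. Their sum $M$ is a channel. An approximating sequence gives the *weights*
$$w_n(x)=\langle N_n,M_x\rangle=\Pr(x,\text{success})/p_n .$$
The post-selected distribution is $w_n/\sum_yw_n(y)$.

**Definition 6 (Stability).** The model is *stable* for a class of approximating sequences if every $w_n(x)$ has a finite limit along every sequence in the class. When no class is named, we mean all approximating sequences.

The weights themselves are observable. Let a recorded fair coin decide whether to run the mechanism or to discard the input and prepare a fixed state $\tau$. The second branch has weight $\tfrac12\mathrm{Tr}\,N_n(\tau)\to\tfrac12$. Hence $w_n(x)$ gives, up to a factor tending to one, the odds of outcome $x$ against the second branch.

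### 4.1 Arbitrary protocols

**Theorem 7 (Threshold for arbitrary protocols).** The following are equivalent.

(a) The model is stable.

(b) $M$ is regular, that is, it has finite max-information.

(c) For some $p>0$, one state $\varphi$ and effects $E_x$ with $\sum_xE_x\le1$ induce the maps $pM_x$ exactly.

(d) There is a function $\omega$ from all operations to $[0,\infty)$ that equals $\langle\cdot,M\rangle$ on finite operations and satisfies $\omega(N+N')=\omega(N)+\omega(N')$ whenever $N+N'$ is an operation.

If they hold, $w_n(x)\to\mathrm{cycle}(M_x)$, and the largest $p$ in (c) is $1/\nu(M)$. If they fail, $\langle N_n,M\rangle\to\infty$ along some approximating sequence.

Condition (c) says that the mechanism can be sent to the past exactly, even though the identity channel cannot. Since $\nu(\mathrm{id})=d^2$ in dimension $d$, it recovers the optimal probability $1/d^2$ of [1].

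Condition (d) does not involve approximations. Here $\omega(N)$ is a proposed weight for the loop with the intervention $N$ inserted. It must respect coarse-graining, and it must agree with FGV when the intervention makes the loop finite-dimensional. Beyond the threshold, no such rule exists.

### 4.2 Bell protocols

One might hope that the obstruction disappears if we only use the protocol of [1] on growing subspaces. In fact the threshold moves but remains. Let $(A_k)$ be a Kraus family of $M$, formed from Kraus families of the $M_x$.

**Theorem 8 (Threshold for Bell protocols).** The following are equivalent.

(a) The model is stable for Bell sequences.

(b) The model is stable for pure sequences.

(c) Every Kraus operator of $M$ is trace class: $\sum_k\psi_kA_k$ is trace class for every $\psi\in\ell^2$.

(d) There are positive trace-class operators $\sigma,\tau$ such that, for every finite-rank $K$,
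$$\sum_k|\mathrm{Tr}(KA_k)|^2\le\mathrm{Tr}(\sigma K^\dagger K)+\mathrm{Tr}(\tau KK^\dagger). \tag{2}$$

If they hold, then along every pure sequence $w_n(x)$ tends to the sum of $|\mathrm{Tr}A_k|^2$ over the Kraus operators of $M_x$. If they fail, the total weight tends to infinity along some Bell sequence.

Regularity is inequality (2) with $\tau=0$. The additional term is the time reverse of the first, so the Bell threshold is a time-symmetric version of finite max-information.

The two thresholds differ. Partition the basis $\{|i\rangle\}_{i\ge1}$ into blocks of sizes $2,4,8,\dots$. Let $M$ measure $i$ and prepare the maximally mixed state on block $i$. Then (2) holds with $\sigma=0$ and $\tau=\sum_i2^{-i}|i\rangle\langle i|$. However, $M\le D_\sigma$ would force $\sigma$ to have trace at least one on every block.

**Corollary 9 (Gaussian channels).** Let $M$ act on finitely many bosonic modes, with displacement operators $W_z$. Suppose that $M\circ\mathrm{Ad}_{W_z}=\mathrm{Ad}_{W_{\Gamma z}}\circ M$ for all $z$, for a matrix $\Gamma\neq0$. Then the model is not stable for Bell sequences.

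This covers every Gaussian channel with non-zero gain, however noisy it is.

### 4.3 Normalised predictions

Ratios of weights can converge even if the weights do not, for example when all $M_x$ are proportional. The next theorem shows that the thresholds still govern normalised predictions when everything that leaves the loop is accessible.

Let the mechanism be an isometry $V=\sum_kA_k\otimes|k\rangle$ from $\mathcal H$ to $\mathcal H\otimes\mathcal F$, where $\mathcal F$ leaves the loop, and put $M=\sum_k\mathrm{Ad}_{A_k}$. A regular operation with Kraus operators $K_a$ leaves $\mathcal F$ in the unnormalised state
$$\sum_a|v(K_a)\rangle\langle v(K_a)|,\qquad v(K)=\sum_k\mathrm{Tr}(KA_k)\,|k\rangle .$$

**Theorem 10 (Threshold for the output state).** Assume that the $A_k$ are not all proportional to one operator. Let $\mathcal C$ be either the class of pure sequences or the class of all approximating sequences. The following are equivalent.

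(a) The normalised state of $\mathcal F$ converges in trace norm to one and the same state along every sequence in $\mathcal C$ with non-zero success probabilities.

(b) $M$ is stable for $\mathcal C$, and $v(1)\ne0$.

The limit is then the pure state proportional to $v(1)$.

In particular, (a) always fails when $\dim\mathcal F<\infty=\dim\mathcal H$. Finitely many trace-class operators cannot satisfy $\sum_kA_k^\dagger A_k=1$.

For an arbitrary model we can describe the ambiguity exactly. Let $\Lambda$ be the set of limits of post-selected distributions along approximating sequences. For $c\in\mathbb R^{\mathcal X}$, put $M_c=\sum_xc_xM_x$.

**Theorem 11 (The set of limiting distributions).** The set $\Lambda$ is non-empty, compact and convex. For every $c$, the value $\min_{P\in\Lambda}c\cdot P$ is the supremum of those $\lambda$ for which
$$M_c-\lambda M+D_\sigma\ \ge\ \mu\,\mathrm{Ad}_{\rho_0} \tag{3}$$
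holds for some $\mu\ge0$ and some trace-class $\sigma\geq0$, with either $\mathrm{Tr}\,\sigma<\mu$ or $\sigma=0$.

### 4.4 Example: the beam splitter

At transmissivity $\eta\in(0,1)$, the Kraus operator for $k$ leaked photons is
$$A_k=\sum_{m\ge0}a_k(m)\,|m\rangle\langle m+k|,\qquad a_k(m)^2=\binom{m+k}{k}\eta^m(1-\eta)^k .$$
Fix $r\ge2$ and let the outcome be $x=k\bmod r$. Photon-number cutoffs give $x=0$ with certainty, since $A_k$ has zero diagonal for $k\ge1$.

**Proposition 12 (Rearrangement).** For every probability distribution $q$ on $\mathbb Z_r$, there is a Bell sequence along which the post-selected distribution of $x$ tends to $q$.

## 5 General graphs and $p$-separation

We now take a causal model as in [1], except that its quantum edges may be infinite-dimensional. Outcome sets and classical edges remain finite. Split $m$ edges, leaving an acyclic graph. The mechanisms compose to CP maps $M_x$ on $\mathcal H_1\otimes\dots\otimes\mathcal H_m$, with sum $M$. As in [1], each split edge has its own protocol, so
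$$w_n(x)=\langle N_{1,n}\otimes\dots\otimes N_{m,n},M_x\rangle .$$
The model is *stable for this set of edges* if the weights have finite limits for all choices of the $m$ approximating sequences.

**Theorem 13 (Threshold on graphs).** The model is stable for the chosen edges if and only if
$$C:=\sup_{L_1,\dots,L_m\text{ finite operations}}\langle L_1\otimes\dots\otimes L_m,M\rangle<\infty. \tag{4}$$
The limiting weights are then independent of the sequences.

Call a model *fully stable* if it is stable when all edges are split. Call it *consistent* if, in addition, its limiting weights are not all zero. Normalising them then defines its distribution.

**Corollary 14 (Extension of the FGV theorems).**

1. A fully stable model is stable for every set of edges whose removal leaves an acyclic graph, always with the same limiting weights.
2. For consistent fully stable models, $p$-separation is sound and complete.
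3. A model is fully stable if every directed cycle contains a finite-dimensional edge or a vertex whose mechanism is regular.
4. Given a graph and its edge spaces, all models are fully stable if and only if the infinite-dimensional edges contain no directed cycle.

In particular, the rule extends to all models in which every loop passes through an observed vertex.

For one split edge, Theorem 7(c) identifies stability with exact realisability by post-selection. This fails for two loops. Consider the graph $A\rightleftarrows L\rightleftarrows B$, where $A,B$ are laboratories and $L$ carries a channel $M$ on $\mathcal H_1\otimes\mathcal H_2$.

A *heralded realisation* of $M$ is a linear functional on the joint operations of the laboratories with two properties:

- It equals $p\langle L_1\otimes L_2,M\rangle$ on products of finite operations, for some $p>0$.
- It is at most one whenever the laboratories act locally on their wires and on a shared entangled ancilla.

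A post-selected branch of a circuit or of a process matrix [3] that reproduces $M$ would be a heralded realisation.

**Theorem 15 (Stability without realisability).** There is a classical channel $M$ on countable alphabets that has no heralded realisation, although the model is fully stable for every choice of mechanisms at $A$ and $B$.

## 6 Relationships to earlier work

The loop rule, $p$-separation and the question studied here are from [1]. Its companion [4] treats finite classical models. Bishop, Ralph and Costa [5] met a divergent continuum limit in a particular post-selected time-travel model, and changed the pre- and post-selected states to control it. We know of no earlier necessary and sufficient condition for convergence.

In finite dimensions, the optimal probability of sending a channel to the past was studied by Genkina, Chiribella and Hardy [6]. Ji, Lloyd and Wilde [7] use max-information to describe communication through noisy post-selected loops. Lemma 3 is a version of the standard min-entropy duality [8], whose infinite-dimensional form for states is in [9].

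For a single operator, the dependence of a diagonal sum on the basis is a classical subject [10]. Theorem 11 is an analogue of the Lévy–Steinitz theorem on rearranged vector series.

Inequality (2) comes from the non-commutative Grothendieck inequality of Pisier and Haagerup [11]. The proof of Theorem 13 uses a gliding-hump argument. Theorem 15 uses the known unbounded Bell violations obtained by parallel repetition [12, 13].

## 7 Discussion and outlook

The rule of FGV extends beyond finite dimensions, and Theorems 7 and 13 give the exact range in which its weights converge for all protocols. Gaussian loops with non-zero gain lie outside this range. To assign them weights, one must supply something beyond the causal model, such as a preferred cutoff.

Two questions remain open here. First, restricted families of protocols, such as those that respect a given Hamiltonian, may have larger stable classes. Second, we have no counterpart of Theorem 11 for independent protocols on several edges, where the convexity used in its proof is lost.

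## A Proofs of Section 3

**Proof of Lemma 2.** The maps induced by $E$ and $1-E$ sum to $D_\sigma$, where $\sigma$ is the marginal of $\varphi$ on "out". Hence $T\le D_\sigma$.

We may purify $\varphi$ by enlarging $B$, and then restrict $B$ to the support of its marginal. This changes neither $T$ nor the left side of (1). Thus we may take $|\varphi\rangle=\sum_j\sqrt{\sigma_j}\,|j\rangle|j\rangle$, in an eigenbasis of $\sigma$.

The isometry $\xi\mapsto\xi\otimes\varphi$ is a minimal Stinespring dilation of $D_\sigma$. Arveson's Radon–Nikodym theorem [14] states that the CP maps below a given one correspond affinely and bijectively to the effects on the environment of its minimal dilation. Here these are the effects $E$, which proves the converse implication.

Under this correspondence, any Kraus decomposition of $T$ gives a decomposition $E=\sum_a|e_a\rangle\langle e_a|$. If $e_a=\sum_{i,j}e_{ij}|i\rangle|j\rangle$, then up to a phase
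$$K_a=\sum_{i,j}\sqrt{\sigma_j}\,\overline{e_{ij}}\,|j\rangle\langle i| .$$
This is a product of two Hilbert–Schmidt operators, so it is trace class. Moreover, $\langle e_a|A_k\otimes1_B|\varphi\rangle=\mathrm{Tr}(K_aA_k)$. Summing the squared moduli proves (1). ∎

**Proof of Lemma 3.** If $\Phi\le D_\sigma$, then $\langle L,\Phi\rangle\le\mathrm{Tr}\,L(\sigma)\le\mathrm{Tr}\,\sigma$.

Conversely, suppose that the supremum is $s<\infty$. Let $J_n$ be the Choi matrix of $\Phi$, with input and output compressed by $\Pi_n$. The maximum of $\langle L,\Phi\rangle$ over operations supported on $\Pi_n$ is
$$\max\{\mathrm{Tr}(J_nY):\ Y\ge0,\ \mathrm{Tr}_2Y\le1\}=\min\{\mathrm{Tr}\,\sigma_n:\ \sigma_n\ge0,\ J_n\le\sigma_n\otimes1\}.$$
The equality is semidefinite duality, and both programs are strictly feasible.

The optimal $\sigma_n$ have trace at most $s$. A subsequence therefore converges entrywise to some $\sigma\ge0$ with $\mathrm{Tr}\,\sigma\le s$. For each fixed $j$, compression gives $J_j\le\Pi_j\sigma\Pi_j\otimes1$. So every finite compression of the bounded map $D_\sigma-\Phi$ is CP, and hence the map is CP. ∎

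**Proof of Lemma 5.** Suppose that $(N_n)$ is approximating. After rescaling, a regular $R$ is induced by a protocol $(E,\varphi)$. Since the $N_n$ are operations, approximating $\varphi$ by finite sums of product operators gives $(N_n\otimes\mathrm{id})(\varphi)\to\varphi$ in trace norm. Equation (1) now yields item 1. Taking $R=\mathrm{Ad}_{\rho_0}$ gives $F(N_n)\to1$.

Suppose instead that $F(N_n)\to1$. For large $n$, put $c_{n,a}=\mathrm{Tr}(K_{n,a}\rho_0)/\sqrt{F(N_n)}$. Then
$$\sum_a\mathrm{Tr}\big[(K_{n,a}-c_{n,a})\rho_0(K_{n,a}-c_{n,a})^\dagger\big]\le2-2\sqrt{F(N_n)} .$$
Since $\rho_0$ dominates a positive multiple of each $\Pi_r$, item 2 follows. It implies $N_n(\rho)\to\rho$ for states supported on some $\Pi_r$, and then for all states by density. ∎

## B Proofs of Section 4

**Proof of Theorem 7.** If $M$ is regular, so is each $M_x\le M$. Lemma 5 gives (a) and the stated limit, and $\omega=\langle\cdot,M\rangle$ gives (d).

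By Lemma 2 and the affine correspondence in its proof, (c) holds for a given $p$ exactly when $pM\le D_\sigma$ for some state $\sigma$. This proves that (b) and (c) are equivalent. The optimum $p=1/\nu(M)$ is attained by Lemma 3.

Suppose that $M$ is not regular. Lemma 3 provides finite operations $L_n$ with $\langle L_n,M\rangle\ge4^n$. The sequence
$$N_n=(1-2^{-n})\,\mathrm{Ad}_{\Pi_n}+2^{-n}L_n$$
is approximating and has total weight at least $2^n$, so (a) fails.

The map $L=\sum_{n\ge1}2^{-n}L_n$ is an operation, and so is $L-2^{-n}L_n$. A function as in (d) would therefore satisfy $\omega(L)\ge\omega(2^{-n}L_n)\ge2^n$ for every $n$. Hence (d) fails. ∎

**Proof of Theorem 8.** For finite-rank $K$, put $v(K)=(\mathrm{Tr}\,KA_k)_k$, so that $\|v(K)\|^2=\langle\mathrm{Ad}_K,M\rangle$. For unit vectors $a,b$,
$$\|v(|a\rangle\langle b|)\|^2=\langle b|M(|a\rangle\langle a|)|b\rangle\le1. \tag{5}$$
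Hence $\|v(K)\|\le\|K\|_1$. Let $\beta$ be the supremum of $\|v(K)\|$ over finite-rank contractions. We compare each condition with $\beta<\infty$.

*Condition (c).* The trace norm of $\sum_k\psi_kA_k$ is the supremum of $|\sum_k\psi_k\mathrm{Tr}\,KA_k|$ over finite-rank contractions. By the uniform boundedness principle, (c) is equivalent to $\beta<\infty$.

*Condition (d).* Clearly (d) implies $\beta<\infty$. For the converse we use the following theorem [11]: if $v$ is a bounded linear map from a C\*-algebra to a Hilbert space, there are states $f,g$ with
$$\|v(K)\|^2\le\|v\|^2\big(f(K^\dagger K)+g(KK^\dagger)\big).$$
If $\beta<\infty$, our $v$ extends to the C\*-algebra of compact operators. The states of that algebra are density operators, which gives (d).

*Conditions (c) and (d) imply (b).* Each $A_k$ is trace class. Applying (2) to $\Pi_jK\Pi_j$ and using Fatou's lemma extends (2) to all bounded $K$.

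For a pure sequence, Lemma 5 shows that $K_n\to1$ strongly after a change of phases. Since the $K_n$ are contractions, also $K_n^\dagger\to1$ strongly. Applying (2) to $K_n-1$ gives $v(K_n)\to v(1)$ in $\ell^2$. This proves (b) and the stated limit. Condition (b) trivially implies (a).

*If $\beta=\infty$, then (a) fails.* Let $P$ be a finite-rank projection and $Q=1-P$. For a contraction $K$,
$$\|K-QKQ\|_1\le2\operatorname{rank}P .$$
So $v$ is unbounded on finite-rank contractions supported on $Q$. Each of these is a combination, with coefficients $\pm1,\pm i$, of four positive finite-rank contractions supported on $Q$. Each positive one is a convex combination of finite-rank projections below $Q$.

It follows that $\|v(P+P')\|$ is unbounded over finite-rank projections $P'\le Q$. We can therefore choose finite-rank projections recursively, with $P_{n+1}\ge P_n$, $P_{n+1}\ge\Pi_n$ and $\|v(P_{n+1})\|\ge n$. They form a Bell sequence with divergent total weight. ∎

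**Proof of Corollary 9.** Choose unit vectors $a,b$ with $\gamma=\langle b|M(|a\rangle\langle a|)|b\rangle>0$, and choose $z$ with $\Gamma z\neq0$. Put $a_t=W_{tz}a$ and $b_t=W_{t\Gamma z}b$. By covariance and (5), inequality (2) for $K=|a_t\rangle\langle b_t|$ would read
$$\gamma\le\langle b_t|\sigma|b_t\rangle+\langle a_t|\tau|a_t\rangle .$$
Both vectors tend weakly to zero as $t\to\infty$, and $\sigma,\tau$ are compact. The right side therefore tends to zero, a contradiction. ∎

**Proof of Theorem 10.** For $\psi\in\mathcal F$, put $A_\psi=(1\otimes\langle\psi|)V$. Then $\langle\psi|v(K)\rangle=\mathrm{Tr}(KA_\psi)$.

Assume (b). For pure sequences, the proof of Theorem 8 gives $v(K_n)\to v(1)$ up to phases. For general sequences, $M$ is regular, and so is $\mathrm{Ad}_{A_\psi}\le\|\psi\|^2M$. By Lemma 5, the unnormalised outputs converge weakly to $|v(1)\rangle\langle v(1)|$, and their traces converge to its trace. For positive operators this implies convergence in trace norm, which proves (a).

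Assume (a), with limit $\theta$. We claim that $\theta\psi=0$ whenever $A_\psi$ is not trace class, or is trace class with trace zero. We first construct finite-rank $K_n$ with
$$\|K_n\|<1,\qquad K_n\to1\text{ strongly},\qquad \mathrm{Tr}(K_nA_\psi)=0 .$$

- If $A_\psi$ is not trace class, neither is $Q_nA_\psi Q_n$. There is then a finite-rank contraction $K'$ supported on $Q_n$ with $\mathrm{Tr}(K'A_\psi)=-\mathrm{Tr}(\Pi_nA_\psi)$. Take $K_n=(1-1/n)(\Pi_n+K')$.
- If $A_\psi\ne0$ has trace zero, fix a finite-rank $B$ with $\mathrm{Tr}(BA_\psi)=1$. Rescale $\Pi_n-\mathrm{Tr}(\Pi_nA_\psi)B$ to have norm $1-1/n$.
- If $A_\psi=0$, take $K_n=(1-1/n)\Pi_n$.

The $A_k$ are not all multiples of $A_\psi$. Hence some finite-rank $B'$ satisfies $\mathrm{Tr}(B'A_\psi)=0$ and $v(B')\ne0$. Adding sufficiently small multiples of $B'$, we may assume that $v(K_n)\neq0$. Along this pure sequence every output is orthogonal to $\psi$, which proves the claim.

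The vectors $\psi$ with trace-class $A_\psi$ form a subspace. If it were proper, the vectors outside it would span $\mathcal F$, and the claim would give $\theta=0$. Thus Theorem 8(c) holds, and $M$ is stable for pure sequences. The claim also shows that $\theta$ vanishes on $v(1)^\perp$. So $v(1)\ne0$ and $\theta=|\psi_0\rangle\langle\psi_0|$, where $\psi_0=v(1)/\|v(1)\|$.

Finally, let $\mathcal C$ be the class of all sequences. The map $\mathrm{Ad}_{A_{\psi_0}}$ is regular, so
$$\langle N_n,\mathrm{Ad}_{A_{\psi_0}}\rangle\to\|v(1)\|^2>0 .$$
By (a), the ratio of this quantity to $\langle N_n,M\rangle$ tends to one. The total weight therefore converges along every sequence, and $M$ is stable by Theorem 7. ∎

**Proof of Theorem 11.** For $0<\delta<1$, let $U_\delta$ be the convex set of regular operations with $F\ge1-\delta$. Let $\Lambda_\delta$ be the set of post-selected distributions given by its elements of non-zero total weight.

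The set $\Lambda_\delta$ is convex. It is non-empty, because we can mix $\mathrm{Ad}_{\Pi_n}$, for large $n$, with a small amount of a finite operation of non-zero weight. Lemma 5 gives $\Lambda=\bigcap_\delta\overline{\Lambda_\delta}$, which is non-empty, compact and convex.

Put $\Phi=M_c-\lambda M$. By compactness, $\min_{P\in\Lambda}c\cdot P$ is the supremum of those $\lambda$ for which
$$\langle N,\Phi\rangle\ge0\quad\text{for all }N\in U_\delta,\text{ for some }\delta. \tag{6}$$
It remains to show that (6) is equivalent to the stated condition.

Inequality (3) gives $\langle N,\Phi\rangle\ge\mu F(N)-\mathrm{Tr}\,\sigma$. This implies (6) both when $\mathrm{Tr}\,\sigma<\mu$ and when $\sigma=0$.

Conversely, assume (6). The pairs $(F(N),\langle N,\Phi\rangle)$, over all regular operations $N$, form a convex subset of the plane. It contains a point with $F(N)>1-\delta$. Lagrange duality therefore gives $\mu\ge0$ such that
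$$\langle N,\Phi\rangle\ge\mu\big(F(N)-1+\delta\big)$$
for all regular operations $N$. Equivalently, $\langle N,\mu\,\mathrm{Ad}_{\rho_0}-\Phi\rangle\le\mu(1-\delta)$.

Lemma 3 now provides $\sigma\geq0$ satisfying (3), with $\mathrm{Tr}\,\sigma\le\mu(1-\delta)$. If $\mu>0$, then $\mathrm{Tr}\,\sigma<\mu$. If $\mu=0$, then $\sigma=0$. ∎

**Proof of Proposition 12.** The numbers $(1-\eta)a_k(m)^2$ form a negative binomial distribution in $m$, with mean $(k+1)\eta/(1-\eta)$ and variance $O(k)$. By Chebyshev's inequality, there is an interval $I_k$ of length $O(\sqrt k)$ around the mean with $\sum_{m\in I_k}a_k(m)^2\ge1/2$.

Each $a_k(m)^2$ is also a binomial probability with at least $k$ trials, so $\varepsilon_k=\max_ma_k(m)\to0$. Consequently,
$$\sum_{m\in I_k}a_k(m)\ge\frac1{2\varepsilon_k}\to\infty .$$
For large $k$, the intervals $I_k$ and $I_k+k$ are disjoint and lie above any prescribed level.

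For $I\subseteq I_k$, let $P_{k,I}$ project on the span of the vectors $|m\rangle+|m+k\rangle$ with $m\in I$. Then
$$\mathrm{Tr}(P_{k,I}A_k)=\tfrac12\sum_{m\in I}a_k(m),\qquad \mathrm{Tr}(P_{k,I}A_j)=0\quad(j\ne0,k).$$
For $k$ large enough, we can choose $I$ to bring the first trace within $1$ of any prescribed non-negative number.

We construct $P_n$ recursively. Start with a photon-number cutoff, at level at least $n$, whose range contains that of $P_{n-1}$. For each $x\in\mathbb Z_r$, add a projection $P_{k_x,I}$ with $k_x>0$, $k_x\equiv x\pmod r$, and trace against $A_{k_x}$ within $1$ of $n\sqrt{q_x}$. Choose the $k_x$ successively so large that these projections and the cutoff involve disjoint sets of levels. This defines a Bell sequence.

The only other non-zero amplitude satisfies
$$0\le\mathrm{Tr}(P_nA_0)\le\mathrm{Tr}A_0=\frac1{1-\sqrt\eta}.$$
Hence $w_n(x)=n^2q_x+O(n)$, and the normalised weights tend to $q$. ∎

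## C Proofs of Section 5

**Proof of Theorem 13.** If $C=\infty$, choose finite operations with $\langle\bigotimes_eL_{e,n},M\rangle\ge n^{m+1}$. The approximating sequences
$$N_{e,n}=(1-1/n)\,\mathrm{Ad}_{\Pi_n}+L_{e,n}/n$$
then have total weight at least $n$.

Assume $C<\infty$. Fix an outcome $x$ and Kraus operators $A_k$ of $M_x$. For families $\mathbf K^e$ of trace-class operators, define the multilinear map
$$u(\mathbf K^1,\dots,\mathbf K^m)=\Big(\mathrm{Tr}\big[(K^1_{a_1}\otimes\dots\otimes K^m_{a_m})A_k\big]\Big)_{a_1,\dots,a_m,k}.$$
Its squared $\ell^2$ norm is the weight of $x$ for the corresponding CP maps. Compressing each operator by $\Pi_s$, and applying (4) and Fatou's lemma, gives
$$\|u(\mathbf K^1,\dots,\mathbf K^m)\|\le\sqrt C\,\prod_e\|\mathbf K^e\| . \tag{7}$$

*Step 1: a tail estimate.* Let $t(r,s)$ be the supremum of $\|u\|$ over the following choices. A non-empty set of slots carries families of norm at most one that satisfy $\mathbf K=\mathbf KQ_s$. Every other slot carries a single operator $\Pi_a-\Pi_b$ with $0\le b\le a\le r$. We claim that $t(r,s)\to0$ as $s\to\infty$, for each fixed $r$.

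Suppose not. There are finitely many choices of the set of slots and of the other operators, so one choice gives $\|u\|^2>\gamma>0$ for arbitrarily large $s$. By Fatou's lemma, we may compress the families by some $\Pi_{s'}$ and retain $\|u\|^2>\gamma$. They then vanish on inputs outside the window $\Pi_{s'}-\Pi_s$.

Repeat this in $J$ disjoint windows, and concatenate the $J$ families in each selected slot. Each concatenated family has norm at most one, since the windows are orthogonal. The resulting vector $u$ contains the $J$ original vectors in disjoint coordinates, so $\|u\|^2\ge J\gamma$. This contradicts (7) for large $J$.

*Step 2: separation of scales.* Given $\varepsilon>0$, choose $0=r_0<r_1<\dots<r_m$ with $t(r_{j-1},r_j)<\varepsilon$ for all $j$. Let $\mathbf K^e_n$ be the Kraus families of any approximating sequences. By Lemma 5,
$$\mathbf K^e_n=\sum_{j=1}^m c^e_n\,(\Pi_{r_j}-\Pi_{r_{j-1}})+\mathbf K^e_nQ_{r_m}+o(1)$$
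in norm. Substitute this into $u$ and expand. By (7), the error terms contribute $o(1)$. The unit vectors $c_n^e$ do not affect the norm of any term.

Consider a term in which some slot carries $\mathbf K^e_nQ_{r_m}$. At most $m-1$ slots remain, so one of the $m$ windows, say window $j$, is unused. Each slot then carries either a window below $r_{j-1}$ or a family supported on inputs in $Q_{r_j}$. The term therefore has norm at most $t(r_{j-1},r_j)<\varepsilon$. There are at most $(m+1)^m$ such terms.

The remaining terms sum to a vector of norm
$$b_\varepsilon=\|u(\Pi_{r_m},\dots,\Pi_{r_m})\|,$$
which depends neither on $n$ nor on the sequences. Thus
$$\limsup_n\big|\sqrt{w_n(x)}-b_\varepsilon\big|\le(m+1)^m\varepsilon .$$
Since $\varepsilon$ is arbitrary, $w_n(x)$ converges, with the same limit for all sequences. ∎

**Proof of Corollary 14.**

(1) Fix approximating sequences on a set $S$ of edges whose removal leaves an acyclic graph. For fixed $n$, the protocols on $S$ and the mechanisms form an acyclic circuit. Splitting a further edge inserts an operation on that edge. As these operations approach the identity, the weights approach those for $S$ alone.

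For each $n$, choose the additional operations far enough along approximating sequences that the weights differ by at most $1/n$. Full stability and Theorem 13 then give the claim.

(2) Use the identity on finite-dimensional edges. On each other edge, use the channel
$$\rho\mapsto\Pi_n\rho\,\Pi_n+\mathrm{Tr}(Q_n\rho)\,\Pi_1 .$$
These form approximating sequences. Absorb each channel into the mechanism at the tail of its edge. This gives a finite-dimensional model in the sense of [1], on the same graph and with weights $w_n$. It is consistent for large $n$.

By the $p$-separation theorem of [1], if $V_1$ and $V_2$ are $p$-separated given $V_3$, its distribution satisfies
$$P(x_1,x_2,x_3)\,P(x_3)=P(x_1,x_3)\,P(x_2,x_3).$$
These equations pass to the limit, which proves soundness. Completeness follows from [1], since finite-dimensional models are fully stable by item 3.

(3) The total weight is monotone in each mechanism and each edge operation. Replace each regular mechanism, summed over its outcomes, by a dominating $D_{\sigma_v}$. Replace the operation on each edge of finite dimension $d_e$ by $d_eD_1$, which dominates it. Every directed cycle is now cut by a map that discards its input. The resulting circuit is acyclic, so
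$$C\le\prod_v\mathrm{Tr}\,\sigma_v\prod_ed_e^2<\infty .$$

(4) One direction follows from item 3. For the other, take a directed cycle of infinite-dimensional edges. Let its vertices forward the system along the cycle. Discard all other inputs, and prepare the first basis vector on all other edges. With $\mathrm{Ad}_{\Pi_n}$ on every edge, the total weight is $n^2$. ∎

**Proof of Theorem 15.** The magic square game has entangled value one, attained in finite dimensions, and classical value below one [12]. Raz's theorem [13] states that the classical value of the parallel repetitions of such a game tends to zero. Hence, for each $g\ge1$, there is a finite two-player game with a perfect finite-dimensional entangled strategy and classical value at most $4^{-g}$. Denote its question distribution by $\pi_g(s,t)$ and its winning indicator by $W_g(a,b,s,t)$.

Label the basis of $\mathcal H_i$ by the disjoint union of all questions and answers of player $i$ in these games, together with a symbol $\bot$. The channel $M$ measures both inputs in these bases. If it finds answers $(a,b)$ of the same game $g$, it outputs the questions $(s,t)$ of that game with probability
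$$2^g\,\pi_g(s,t)\,W_g(a,b,s,t).$$
These probabilities sum to at most $2^{-g}$, because constant answers are a classical strategy. With the remaining probability, and on all other inputs, $M$ outputs $(\bot,\bot)$.

When all edges are split, the operations on the two edges of laboratory $i$ compose with its mechanism to a single operation $L_i$. Only the transition probabilities of $L_1,L_2$ in the chosen bases enter the weight. For each game they define a possibly subnormalised classical strategy. The output $(\bot,\bot)$ contributes at most one. Therefore
$$\langle L_1\otimes L_2,M\rangle\le1+\sum_{g\ge1}2^g4^{-g}=2 .$$
By Theorem 13, the model is fully stable.

Now let the laboratories share an entangled ancilla and play the perfect strategy for game $g$, aborting on inputs that are not its questions. Their joint operation $N$ satisfies $\langle N,M\rangle=2^g$. It is supported on finitely many basis vectors, so it is a linear combination of products of finite operations. A heralded realisation would assign it the value $p\,2^g$, which exceeds one for large $g$. ∎
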